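# Exact Cardinality-Based Decomposable Submodular Minimization in Almost-Linear Time, and Optimal Graph Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of concave functions of cardinality model higher-order image energies and generalized hypergraph cuts. Veldt, Benson, and Kleinberg minimize such a sum within a factor $1+\varepsilon$ by replacing each component of support size $k$ with a graph on $O(k\varepsilon^{-1}\log k)$ edges. Their exact reduction uses $O(k^2)$ edges. We show that $O(\log(2/\varepsilon))$ maximum flow computations suffice, on graphs whose size is nearly linear in the input regardless of $\varepsilon$. For polynomially bounded integer inputs, this yields an exact, deterministic, almost-linear time algorithm. We also determine the worst-case size of the best single graph, with no restriction on the gadgets used: it has $\Theta(k\min\{k,\ \varepsilon^{-1/2}\log(2+k\sqrt\varepsilon),\ \varepsilon^{-1}\})$ edges. For the cut function of a clique the answer is $\Theta(k\min\{k,\varepsilon^{-1/2}\})$.

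## 1 Introduction

A set function $f$ on a finite set $V$ is submodular when $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B\subseteq V$. Many submodular objectives in vision and clustering are sums of simple terms, and decomposable submodular function minimization (DSFM) seeks to exploit this structure [8, 9, 15, 18]. We study the cardinality-based case, Card-DSFM:

$$
f^*=\min_{S\subseteq V} f(S),\qquad f(S)=\sum_{e\in E} g_e(|S\cap e|). \tag{1}
$$

Here $E$ is a family of nonempty sets covering $V$, and each $g_e$ is nonnegative, concave, and given as a table. The input consists of $\Theta(\mu)$ numbers, where $\mu=\sum_e|e|\ge2$. We write $n=|V|$ and $\mu_2=\sum_e|e|^2$.

The SparseCard algorithm of Veldt, Benson, and Kleinberg [20, 22] finds a $(1+\varepsilon)$-approximation from one minimum cut in a graph with $O(\varepsilon^{-1}\sum_e|e|\log|e|)$ edges, and an exact solution from a graph with $O(\mu_2)$ edges. With the almost-linear time flow algorithms discovered since [3, 7], the runtimes become $(\mu/\varepsilon)^{1+o(1)}$ and $\mu_2^{1+o(1)}$. One large component can therefore make an accurate solution cost quadratic time. The reduction in [20] is optimal within one family of gadgets, and that paper asks for improvements or lower bounds beyond this family.

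We give two results. The first is an algorithm that solves (1) for integer data in

$$
\mu^{1+o(1)}\log\bigl(2+\min\{\varepsilon^{-1},f^*\}\bigr)
$$

operations, including the exact case $\varepsilon=0$ (Theorem 5). It extends to concave functions of weighted cardinalities. The second answers the question of [20] with matching upper and lower bounds for arbitrary graphs (Theorems 1 and 2). The lower bounds show that, in the worst case, no single graph modeling $f$ can be both nearly linear in size and highly accurate. Our algorithm avoids this obstacle by rebuilding a coarse graph after each flow computation.

## 2 Background on Graph Reductions

Let $G$ be a directed graph with nonnegative weights on nodes $e\cup\mathcal A\cup\{s,t\}$, where $\mathcal A$ is a set of auxiliary nodes. We say that $G$ *models* the submodular function

$$
F(A)=\min_{T\subseteq\mathcal A}\mathbf{cut}_G(\{s\}\cup A\cup T),\qquad A\subseteq e. \tag{2}
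$$

We allow infinite weights, since large finite ones can replace them when $F$ is finite. A union of graphs with disjoint auxiliary sets models the sum of their functions.

For a single component we write $k=|e|$ and extend $g$ to $[0,k]$ by linear interpolation. Its slopes $\lambda_j=g(j)-g(j-1)$ are nonincreasing in $j\in[k]=\{1,\dots,k\}$. We write $z_+=\max\{z,0\}$ and $x(A)=\sum_{v\in A}x(v)$.

**Reductions for Card-DSFM.** Exact reductions with $O(k^2)$ edges follow from [13, 18, 21]. The cardinality-based (CB) gadget of [21] has one auxiliary node, joined to every node of $e$ in both directions. We use two published results.

* **Fact A** [20, Lemma 1]. If $\ell$ is nonnegative, concave, and piecewise linear on $[0,k]$ with $J+1$ pieces, then $\ell(|A|)$ is modeled by $J$ CB-gadgets together with edges incident to $s$ and $t$, for a total of $O(k(J+1))$ edges.
* **Fact B** [3]. An integral maximum flow and a minimum cut in a directed graph with $m$ edges and polynomially bounded integer capacities can be found deterministically in $m^{1+o(1)}$ time.

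**Related techniques.** Residual component functions underlie the submodular flow approach to DSFM [15]. The outer loop of our algorithm follows Axiotis et al. [1], who repeatedly approximate these residual functions by graph cuts. Their approximation handles any submodular component, but uses $O(k^2)$ edges and loses a factor $O(k^2)$. Our contribution to this scheme is a nearly linear-size approximation with constant loss for cardinality-based components. A separate line of work sparsifies a sum by retaining few of its terms [2, 12], which does not address the cost of modeling one large term by a graph.

## 3 Sparse Reductions via Expanders and Path Gadgets

We first settle the size of a single reduction, and then introduce the gadget used by our algorithm. Proofs appear in the appendix.

### 3.1 Bounds on reduction size for arbitrary graphs

**Definition 1.** For nonnegative concave $g$ and $\varepsilon\in[0,1]$, let $M(g,\varepsilon)$ be the fewest edges in any graph modeling a function $F$ with $g(|A|)\le F(A)\le(1+\varepsilon)g(|A|)$ for all $A\subseteq e$.

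For $k\ge2$, set

$$
B(k,\varepsilon)=\min\{k,\ \varepsilon^{-1/2}\log(2+k\sqrt\varepsilon),\ \varepsilon^{-1}\},
$$

where negative powers of zero are infinite.

**Theorem 1.** *Every nonnegative concave $g$ satisfies $M(g,\varepsilon)=O(kB(k,\varepsilon))$. The clique function $g(j)=j(k-j)$ satisfies $M(g,\varepsilon)=O(k\min\{k,\varepsilon^{-1/2}\})$.*

The earlier bounds were $O(k\min\{k,\varepsilon^{-1}\log k\})$ in general and $O(k\varepsilon^{-1/2}\log\log\varepsilon^{-1})$ for the clique [20, 22]. The general bound there builds on Magnanti and Stratila [16].

The middle term of $B$ comes from the classical quadratic error estimate for chords [4]. It and the clique bound use only CB-gadgets, so SparseCard, which minimizes the number of these gadgets, attains both. The last term of $B$ removes the factor $\log k$ and requires a different graph. We build it recursively from lossless expanders [5], in the spirit of linear-size superconcentrators [19] and linear-time codes [17].

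**Theorem 2.** *For $g(j)=\sqrt j$ we have $M(g,\varepsilon)=\Omega(kB(k,\varepsilon))$. For $g(j)=j(k-j)$ we have $M(g,\varepsilon)=\Omega(k\min\{k,\varepsilon^{-1/2}\})$.*

The lower bound in [20] counts linear pieces and so concerns CB-gadgets. Theorem 2 allows any auxiliary nodes, directions, and nonnegative real weights. In particular, auxiliary nodes cannot reduce the size of an exact model of the complete graph below $\Omega(k^2)$.

### 3.2 Modeling residual functions

A *residual* of $g$ is a function

$$
r(A)=g(|A|)-x(A)-a,\qquad x\in\mathbb R^e,\ a\in\mathbb R,
$$

that is nonnegative on all $A\subseteq e$. The subtraction may cancel nearly all of $g$, so a multiplicative approximation of $g$ need not approximate $r$. We instead express $r$ using nonnegative terms only.

**Definition 2.** A *path function* of length $J$ has the form

$$
h(A)=\min_{j\in[J]}\Bigl\{d_j+\sum_{v\in A}p_v(j)+\sum_{v\in e\setminus A}q_v(j)\Bigr\}, \tag{3}
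$$

where all parameters are nonnegative, each $p_v$ is nonincreasing, and each $q_v$ is nondecreasing.

**Lemma 3.** *If each $p_v$ and $q_v$ takes at most $L$ values, then $h$ is modeled by a graph with $J-1$ auxiliary nodes and $O(J+kL)$ edges.*

We call this graph the *path gadget*. It encodes $j$ by the position at which a path is cut, as in Ishikawa's construction for ordered labels [11]. Auxiliary variables that select a line of a lower envelope also appear in [10, 14].

**Lemma 4.** *Let $L_j(i)=g(j)+\lambda_j(i-j)$ and $P_j=\{v\in e:x(v)>\lambda_j\}$. Every residual of $g$ is a path function of length $k$, with*

$$
p_v(j)=(\lambda_j-x(v))_+,\qquad q_v(j)=(x(v)-\lambda_j)_+,\qquad d_j=L_j(|P_j|)-x(P_j)-a.
$$

Rounding these parameters down to powers of two preserves monotonicity and changes (3) by at most a factor of two. After very small and very large values are truncated, only logarithmically many values remain, and Lemma 3 gives a sparse graph.

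## 4 Algorithm, Runtime Analysis, and Comparison

The algorithm maintains residuals $r_e(A)=g_e(|A|)-x_e(A)-a_e$ whose vectors $x_e$, extended by zero to $V$, sum to zero. Thus $\sum_ea_e$ is a lower bound on $f^*$.

> **Algorithm 1: ResidualCard$(f,\varepsilon)$**
>
> Find $S$ with $f(S)\le\mu^2f^*$ (Lemma A.1). Set all $x_e=0$ and $a_e=0$.
>
> While $\Delta:=f(S)-\sum_ea_e$ exceeds $\varepsilon\sum_ea_e$:
>
> 1. Set $\theta=\max\{1,\lfloor\Delta/(2\mu^3)\rfloor\}$. Let $\langle z\rangle$ be the largest element of $\{0,\theta,2\theta,4\theta,\dots\}$ that is at most $\min\{z,2\Delta\}$.
> 2. For each $e$, apply $\langle\cdot\rangle$ to the parameters of $r_e$ in Lemma 4 and build the path gadget $G_e$.
> 3. Compute an integral maximum flow and a minimum cut in $\bigcup_eG_e$. Let $S'$ be the nodes of $V$ on the source side.
> 4. For each $e$, add to $a_e$ the net flow leaving $s$ in $G_e$, and add to each $x_e(v)$ the net flow leaving $v$ in $G_e$.
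> 5. If $f(S')<f(S)$, replace $S$ by $S'$.
>
> Return $S$.

**Theorem 5.** *Let the $g_e$ be integer-valued on integers and let $\varepsilon\in[0,1]$. ResidualCard returns $S$ with $f(S)\le(1+\varepsilon)f^*$ after*

$$
O\bigl(\log(2+\min\{\varepsilon^{-1},f^*\})\bigr)
$$

*rounds. A round takes $O(\mu\log^2\mu)$ operations plus one maximum flow computation, on a graph with $O(\mu)$ nodes, $O(\sum_e|e|\min\{|e|,\log\mu\})$ edges, and integer capacities $O(\mu^3)$. The total is $\mu^{1+o(1)}\log(2+\min\{\varepsilon^{-1},f^*\})$ operations, deterministically.*

Operations act on integers of $O(\log(\mu U))$ bits, where $U\ge1$ bounds the input values. Rational inputs can first be scaled to integers.

The method also covers concave functions of nonnegative modular functions, the class studied by Stobbe and Krause [18] and used for hypergraphs with edge-dependent vertex weights [23].

**Corollary 6.** *Let $f(S)=\sum_eg_e(w_e(S\cap e))$, where the weights $w_e(v)$ are positive integers with $w_e(e)\le K$. Suppose each $g_e$ is nonnegative, concave, and integer-valued on $\{0,\dots,w_e(e)\}$, and is given by a value oracle. Then $f$ can be minimized exactly with $\mu^{1+o(1)}\log^2(2K)\log(2+f(\emptyset))$ operations and oracle calls.*

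**Competing runtime guarantees.** The table assumes polynomially bounded integer data. Its first three rows are the bounds compiled in [20], where $\theta_e=\Omega(|e|)$ is the cost of a component minimization oracle. All maximum flow calls are charged according to Fact B.

| Method | Guarantee | Runtime |
|---|---|---|
| Kolmogorov [15] | exact | $\tilde O(\mu^2)$ |
| Accelerated coordinate descent [8, 9] | exact | $\tilde O(n\sum_e\theta_e)$ |
| Axiotis et al. [1] | exact | $\tilde O\bigl(\max_e\lvert e\rvert^2(\sum_e\lvert e\rvert^2\theta_e+\mu_2^{1+o(1)})\bigr)$ |
| SparseCard [20] | exact | $\mu_2^{1+o(1)}$ |
| SparseCard [20] | $1+\varepsilon$ | $(\mu/\varepsilon)^{1+o(1)}$ |
| **ResidualCard** | **exact** | $\mu^{1+o(1)}$ |

For example, take $O(n)$ pairwise terms and one strictly concave term on $\Theta(n)$ nodes. Every earlier exact bound in the table is at least quadratic in $n$, while ours is $n^{1+o(1)}$.

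## 5 Conclusion and Discussion

For polynomially bounded integer data, Card-DSFM can be solved exactly in time almost linear in its input, although an exact graph model may need quadratically many edges. Theorems 1 and 2 give the worst-case tradeoff between accuracy and edge count for one component, up to constants.

Our results are theoretical, and we have not tested an implementation. For constant $\varepsilon$, SparseCard needs only one flow computation and may be preferable in practice. Our exact runtime is weakly polynomial. The $O(k/\varepsilon)$ bound uses expanders obtained by the probabilistic method, though ResidualCard does not use them. It would be interesting to know which other submodular components have residuals with sparse constant-factor graph approximations.

## A Proofs for Path Gadgets and ResidualCard

### A.1 Path gadgets

**Proof of Lemma 3.** Take nodes $s=u_0,u_1,\dots,u_J=t$, and set $p_v(J+1)=q_v(0)=0$. Add the following edges, omitting those of weight zero:

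* $(u_{l-1},u_l)$ of weight $d_l$, for $l\in[J]$;
* $(u_l,u_{l-1})$ of infinite weight, for $2\le l\le J-1$;
* $(v,u_l)$ of weight $p_v(l)-p_v(l+1)$, for $v\in e$ and $l\in[J]$;
* $(u_{l-1},v)$ of weight $q_v(l)-q_v(l-1)$, for $v\in e$ and $l\in[J]$.

All weights are nonnegative, and each $v\in e$ meets at most $2L$ edges. In a finite cut, the path nodes on the source side are $u_0,\dots,u_{j-1}$ for some $j\in[J]$, and every $j$ is possible. The path then contributes $d_j$. A node $v\in A$ contributes its edges to $u_j,\dots,u_J$, whose weights telescope to $p_v(j)$. A node $v\notin A$ contributes its edges from $u_0,\dots,u_{j-1}$, whose weights telescope to $q_v(j)$. Minimizing over $j$ gives (3). ∎

**Proof of Lemma 4.** Concavity gives $g(i)=\min_{j\in[k]}L_j(i)$ for $0\le i\le k$. Since $L_j$ has slope $\lambda_j$,

$$
L_j(|A|)-x(A)-a=d_j+\sum_{v\in A\setminus P_j}(\lambda_j-x(v))+\sum_{v\in P_j\setminus A}(x(v)-\lambda_j).
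$$

The right side is the $j$th expression in (3). The sequences $p_v$ and $q_v$ are monotone as required because $\lambda_j$ is nonincreasing. Finally, $d_j\ge r(P_j)\ge0$. ∎

### A.2 Guarantees for ResidualCard

**Lemma A.1.** *A set $S$ with $f(S)\le\mu^2f^*$ can be found in $O(\mu\log\mu)$ operations.*

**Proof.** Let $\bar g_e$ agree with $g_e$ at $0$ and $|e|$, and equal $\max g_e$ at the integers in between. Concavity and nonnegativity give $g_e\le\bar g_e\le|e|g_e$ at integers. A set $S$ minimizing $\max_e\bar g_e(|S\cap e|)$ makes this maximum at most $\mu f^*$, so $f(S)\le\mu^2f^*$.

The maximum is at most $\tau$ exactly when the following hold for every $e$:

* if $\max g_e>\tau$, then $S$ does not split $e$;
* if $g_e(0)>\tau$, then $e\subseteq S$;
* if $g_e(|e|)>\tau$, then $e\cap S=\emptyset$.

Computing the connected components of the sets that may not be split decides feasibility, and finds a solution, in $O(\mu)$ time. Binary search over the at most $3|E|$ candidate values of $\tau$ completes the proof. ∎

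**Proof of Theorem 5.** Write $a=\sum_ea_e$. We maintain that all $x_e$ and $a_e$ are integral, $\sum_ex_e=0$, and every $r_e$ is nonnegative. These conditions hold initially, and they imply

$$
f(S)=a+\sum_er_e(S\cap e)\quad\text{for all }S\subseteq V. \tag{4}
$$

Let $h_e\le r_e$ be the path function modeled by $G_e$ in a given round, and let $\Phi$ be the maximum flow value. Then

$$
\Phi=\sum_eh_e(S'\cap e)=\min_{T\subseteq V}\sum_eh_e(T\cap e)\le f^*-a\le\Delta. \tag{5}
$$

*The invariant is preserved.* Let $b_e$ and $y_e(v)$ be the net flows leaving $s$ and $v$ in $G_e$. Conservation gives $\sum_ey_e=0$, and $\sum_eb_e=\Phi$. An auxiliary node belongs to only one gadget, so flow is conserved there within that gadget. Hence the net flow across any cut of $G_e$ with source side $\{s\}\cup A\cup T$, for $A\subseteq e$ and auxiliary $T$, equals $b_e+y_e(A)$. This is at most the capacity of the cut. Minimizing over $T$ gives

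$$
b_e+y_e(A)\le h_e(A)\le r_e(A),
$$

so the updated residual is nonnegative.

*The gap contracts.* Inside the loop, $\Delta$ is a positive integer and $\theta\le\Delta$. Some number $2^i\theta$ therefore lies in $(\Delta,2\Delta]$. It follows that a nonnegative integer $z$ with $\langle z\rangle\le\Delta$ has $z\le2\Delta$, and so

$$
z\le2\langle z\rangle+\theta-1\le2\langle z\rangle+\Delta/(2\mu^3). \tag{6}
$$

For each $e$, choose an index attaining the minimum in $h_e(S'\cap e)$. This expresses $\Phi$ as a sum of $\sum_e(|e|+1)\le2\mu$ rounded parameters, each at most $\Delta$ by (5). Use the same indices to bound each $r_e(S'\cap e)$ from above. Then (4) and (6) give

$$
f(S')-a\le2\Phi+\Delta/\mu^2.
$$

Since $a$ increases by $\Phi$, the next gap satisfies

$$
\Delta'\le\min\{\Delta-\Phi,\ \Phi+\Delta/\mu^2\}\le\tfrac12(1+\mu^{-2})\Delta\le\tfrac58\Delta. \tag{7}
$$

*Number of rounds.* Initially $\Delta\le\mu^2f^*$, so (5) and the first inequality of (7) give $\Delta\le2f^*$ after one round. The loop stops once $\Delta<1$, by integrality. It also stops once $\Delta\le\varepsilon f^*/2$, because then $a\ge f^*-\Delta\ge f^*/2$. The bound on the number of rounds now follows from (7). On termination, $f(S)\le(1+\varepsilon)a\le(1+\varepsilon)f^*$.

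*Cost of a round.* We have $\Delta/\theta\le4\mu^3$, so rounding produces $O(\log\mu)$ values and Lemma 3 gives the stated graph size. Replace infinite capacities by $9\mu^3\theta$, which by (5) does not change the minimum cuts. Dividing by $\theta$ gives integer capacities $O(\mu^3)$, and we multiply the resulting integral flow by $\theta$.

Sorting $x_e$ and taking prefix sums gives all $d_j$. Binary search finds the $O(\log\mu)$ jumps of each rounded $p_v$ and $q_v$. Construction thus takes $O(\mu\log^2\mu)$ operations.

Within one gadget, the total capacity entering a node $v\in e$ is at most $2\Delta$, as is the total leaving it. So $x_e(v)$ changes by at most $2\Delta$ per round, and stays $O(\mu^2f^*)$ in absolute value by (7). Also $0\le a_e\le f^*$, since no edge enters $s$. This bounds the bit lengths, and Fact B gives the total runtime. ∎

**Proof of Corollary 6.** Fix a component and let $j$ range over $[w(e)]$. The proof of Lemma 4 applies with

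$$
p_v(j)=(w(v)\lambda_j-x(v))_+,\qquad q_v(j)=(x(v)-w(v)\lambda_j)_+,
$$

$$
P_j=\{v:x(v)>w(v)\lambda_j\},\qquad d_j=L_j(w(P_j))-x(P_j)-a.
$$

Using binary search and sorting, partition $[w(e)]$ into $O(|e|\log\mu)$ intervals on which $P_j$ and all rounded $p_v,q_v$ are constant. Within an interval, only an index minimizing $d_j$ matters in (3). Since

$$
L_{j+1}(i)-L_j(i)=(\lambda_{j+1}-\lambda_j)(i-j),
$$

the index of the interval nearest to $w(P_j)$ is such a minimizer. One sweep finds all these indices and their values $d_j$.

Keeping only these indices leaves the rounded function unchanged. By Lemma 3 the whole graph has $O(\mu\log\mu)$ edges, and it is built with $O(\mu\log^2(\mu K))$ operations and oracle calls. Start from $S=\emptyset$ and take $\varepsilon=0$. The invariant and (7) hold as before, so there are $O(\log(2+f(\emptyset)))$ rounds. ∎

## B Proofs of the Bounds on Reduction Size

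### B.1 Upper bounds

The linear interpolant of $g$ at any set of real knots containing $0$ and $k$ is nonnegative, concave, and at most $g$. It is nondecreasing if $g$ is.

**Lemma B.1.** *Let $\delta\in(0,1]$ and $I=[\sigma,2\sigma]\subseteq(0,k]$. Suppose that $2\sigma\le k/2$ or that $g$ is nondecreasing. Then some $O(\delta^{-1/2})$ knots in $I$, including its endpoints, give an interpolant that is at least $(1-\delta)g$ on $I$.*

**Proof.** In either case, concavity and nonnegativity imply that on $I$ we have $g\ge g(\sigma)/2$ and all slopes lie in $[-g(\sigma)/\sigma,\ g(\sigma)/\sigma]$. Let $m=\lceil2/\sqrt\delta\rceil$ and divide $I$ into $m$ equal parts. As the slope is monotone, at most $m$ further knots ensure that it varies by at most $2g(\sigma)/(\sigma m)$ inside each part. The error of a chord is at most the length of its part times this variation. It is therefore at most $2g(\sigma)/m^2\le\delta g$. ∎

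Call a graph *forward* if no edge enters $e\cup\{s\}$ or leaves $t$.

**Lemma B.2.** *There is a constant $C$ such that, for every $k\ge1$, $\delta\in(0,1]$, and nonnegative nondecreasing concave $g$, some forward graph with at most $Ck/\delta$ edges models a function between $(1-\delta)g(|A|)$ and $g(|A|)$.*

**Proof.** We use induction on $k$, for all $\delta$ simultaneously. A nondecreasing concave piecewise linear function is its value at zero plus a nonnegative combination of functions $\min\{x,b\}$, one per piece. In particular,

$$
g(x)=g(0)+\sum_{b=1}^k c_b\min\{x,b\},\qquad c_b\ge0.
$$

A constant is modeled by an edge $(s,t)$. The term $c\min\{|A|,b\}$ is modeled by a node $u$ with edges $(v,u)$ of weight $c$ for $v\in e$, and an edge $(u,t)$ of weight $cb$. Both graphs are forward.

Set $D=\lceil4/\delta\rceil$ and $\rho=1/(1000D^4)$. Let $g_{\rm lo}$ be the sum of the terms with $b\le\rho k$, and let $g_{\rm hi}=g-g_{\rm lo}$.

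*Large thresholds.* The function $g_{\rm hi}$ is affine on $[0,\rho k]$. Apply Lemma B.1 to the $O(\log(1/\rho))$ intervals $[k/2^{j+1},k/2^j]$ needed to cover $[\rho k,k]$. The interpolant gives a forward graph of the required accuracy for $g_{\rm hi}$, with $O(k\delta^{-1/2}\log(2/\delta))=O(k/\delta)$ edges. If $\rho k<1$ we are done, which includes the base case.

*Small thresholds.* Otherwise $k\ge1000$. Take a new set $e'$ of $k'=\lfloor k/4\rfloor\ge k/8$ nodes, and let each $v\in e$ draw $D$ independent uniform neighbors in $e'$. Among the $Dj$ draws made by a set of $j$ nodes, each repeats an earlier draw with conditional probability at most $Dj/k'$. The probability that some set of size $j\le\rho k$ has at least $2j$ repeats is thus at most

$$
\binom kj\binom{Dj}{2j}\Bigl(\frac{Dj}{k'}\Bigr)^{2j}\le\Bigl(\frac{3k}{j}\cdot\frac{9D^2}{4}\cdot\frac{64D^2j^2}{k^2}\Bigr)^j\le0.432^j.
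$$

These bounds sum to less than one. Fix an outcome whose neighborhoods satisfy $|\Gamma(A)|\ge(D-2)|A|\ge(1-\delta/2)D|A|$ whenever $|A|\le\rho k$. For every integer $b\le\rho k$ and every $A\subseteq e$,

$$
(1-\delta/2)\min\{|A|,b\}\le\min\{|\Gamma(A)|/D,\ b\}\le\min\{|A|,b\}.
$$

When $|A|>b$, the first inequality follows by considering a subset of size $b$. Hence $g'(y)=g_{\rm lo}(y/D)$ satisfies

$$
(1-\delta/2)g_{\rm lo}(|A|)\le g'(|\Gamma(A)|)\le g_{\rm lo}(|A|).
$$

Apply the induction hypothesis to $g'$ on $e'$ with error $\delta/2$, obtaining a graph that models some $F'$. Make $e'$ auxiliary and add infinite edges from each $v\in e$ to its neighbors. The result is forward and models $\min_{Y\supseteq\Gamma(A)}F'(Y)$. Since $g'$ is nondecreasing, this lies between $(1-\delta/2)g'(|\Gamma(A)|)$ and $g'(|\Gamma(A)|)$, and so between $(1-\delta)g_{\rm lo}(|A|)$ and $g_{\rm lo}(|A|)$.

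The two parts together have at most $C_1k/\delta+C(k/4)(2/\delta)$ edges, for an absolute constant $C_1$. Taking $C=2C_1$ closes the induction. ∎

**Proof of Theorem 1.** Fact A gives $O(k^2)$ edges with no error, so assume $\varepsilon>0$ and put $\delta=\varepsilon/2$. For the general bounds it suffices to model a function between $(1-\delta)g$ and $g$, and then scale by $1+\varepsilon$.

*The middle term.* Apply Lemma B.1 to $[k/4,k/2],[k/8,k/4],\dots$ until the uncovered initial interval has length at most $\varepsilon^{-1/2}$. Use every integer of that interval as a knot. Treat $[k/2,k]$ in the same way, using $g(k-x)$. This gives $O(\varepsilon^{-1/2}\log(2+k\sqrt\varepsilon))$ pieces, and Fact A applies.

*The last term.* The functions $g_1(x)=\max_{y\le x}g(y)$ and $g_2(x)=\max_{y\ge k-x}g(y)$ are nondecreasing and concave, and $g(x)=\min\{g_1(x),g_2(k-x)\}$. Let $G_1,G_2$ be their graphs from Lemma B.2, modeling $F_1,F_2$. Replace the sink of $G_1$ by a new auxiliary node $z$. Reverse all edges of $G_2$, replacing its old sink by $z$ and its old source by $t$.

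If $z$ is on the sink side, the first graph costs $F_1(A)$, and the second costs zero when its auxiliary nodes join the sink side. If $z$ is on the source side, the first costs zero when its auxiliary nodes join the source side, and the second costs $F_2(e\setminus A)$. The union therefore models $\min\{F_1(A),F_2(e\setminus A)\}$ with $O(k/\varepsilon)$ edges.

*The clique.* The tangent to $x(k-x)$ at $\tau$ exceeds it by $(x-\tau)^2$. Take tangents at those points $\tau_j=j^2\varepsilon k/8$, $j\ge0$, that lie in $[0,k/2]$, and at their reflections $k-\tau_j$. There are $O(\varepsilon^{-1/2})$ of them. If $x\le k/2$ and $\tau_j\le x<\tau_{j+1}$, then

$$
(x-\tau_j)^2=(\sqrt x-\sqrt{\tau_j})^2(\sqrt x+\sqrt{\tau_j})^2\le\frac{\varepsilon k}{8}\cdot4x\le\varepsilon x(k-x).
$$

The other half is symmetric. Apply Fact A to the minimum of these tangents. ∎

### B.2 A constraint on every sparse graph

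Write $S+i=S\cup\{i\}$ and $F(i\mid S)=F(S+i)-F(S)$. The next lemma shows that in a sparse graph, the total decrease of a typical marginal value along a chain can be charged to a few steps of that chain.

**Lemma B.3.** *Suppose a graph with $M$ edges models $F$. Let $S_0\subset S_1\subset\cdots$ be a chain of subsets of $e$, all disjoint from $Q\subseteq e$. For $i\in Q$ there are integers $z_{i,m}\ge0$ and sets $N_{i,m}\subseteq Q\setminus\{i\}$ with $|N_{i,m}|\le z_{i,m}$ and $\sum_{i,m}z_{i,m}\le2M$, such that for all $i\in Q$ and $\alpha<\beta$,*

$$
F\Bigl(i\Bigm|S_\alpha\cup\bigcup_{m\le\alpha}N_{i,m}\Bigr)-F(i\mid S_\beta)\le\sum_{\substack{\alpha<m\le\beta\\ z_{i,m}>0}}\bigl[F(i\mid S_{m-1})-F(i\mid S_m\cup N_{i,m})\bigr]. \tag{8}
$$

**Proof.** Take all weights finite. For $T\subseteq e\cup\mathcal A$ let $c(T)=\mathbf{cut}_G(\{s\}\cup T)$, a submodular function. Let $T(S)$ be its unique inclusion-minimal minimizer subject to $T\cap e=S$. Submodularity gives

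$$
c(T\cap T(S))\le c(T)\quad\text{whenever }T\cap e\subseteq S. \tag{9}
$$

In particular $T(S)$ grows with $S$, the familiar nesting property of minimum cuts (compare [6]).

*Assigning nodes to owners.* Suppose an auxiliary node $v$ lies in some $T(S_m+i)$ with $i\in Q$. Choose such a pair with $m$ least, and call $o(v)=i$ the owner of $v$. By nesting, for all $m$ and $i\in Q$,

$$
v\in T(S_m+i)\ \Longrightarrow\ v\in T(S_m+o(v)). \tag{10}
$$

Let $O_i$ consist of $i$ and the nodes it owns. Let $\partial_i$ be the set of nodes outside $O_i\cup\{s,t\}$ that are joined to $O_i$ by an edge in either direction. The $O_i$ are disjoint, so $\sum_i|\partial_i|\le2M$.

Fix $i$, and set $W_m=\partial_i\cap T(S_m+i)$ and $W_{-1}=\emptyset$. These sets are nested. Let $z_{i,m}=|W_m\setminus W_{m-1}|$, and let $N_{i,m}$ be the set of owners of the auxiliary nodes in $W_m\setminus W_{m-1}$. The size claims follow.

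For $W\subseteq S_m\cup\mathcal A$, define the extra cost of forcing $W$ to the source side:

$$
X_m(W)=\min\{c(T):T\cap e=S_m,\ T\supseteq W\}-F(S_m)\ge0.
$$

Put $\psi_m=F(i\mid S_m)-X_m(W_m)$. We establish three properties.

*(a) If $W_m=W_{m-1}$, then $\psi_m=\psi_{m-1}$.* Intersecting with $T(S_m+i)$ and using (9) shows that the minimum defining $X_m(W_m)$ is attained with $T\cap\partial_i=W_m$. So $\psi_m$ is the difference of two minima of $c$, both subject to $T\cap\partial_i=W_m$: one with $T\cap e=S_m+i$ and one with $T\cap e=S_m$.

Once $T\cap\partial_i$ is fixed, the edges meeting $O_i$ and the remaining edges give independent minimization problems. The problem for the remaining edges is identical in the two minima and cancels. The problem for the edges meeting $O_i$ depends only on $W_m$ and the side of $i$, because $O_i\cap e=\{i\}$. Thus $\psi_m$ is determined by $W_m$.

*(b) We have $X_m(W_m)\le X_{m-1}(W_{m-1})+X_m(W_m\setminus W_{m-1})$.* Let $T$ and $T'$ attain the two terms on the right. Their union is feasible for the left side. Their intersection meets $e$ in $S_{m-1}$, so $c(T\cup T')\le c(T)+c(T')-F(S_{m-1})$.

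*(c) If $W\subseteq W_m$ and $N$ is the set of owners of its auxiliary nodes, then $X_m(W)\le F(i\mid S_m)-F(i\mid S_m\cup N)$.* Note that $i\notin N$ and $W\cap e\subseteq S_m$. By (10) and nesting, $T(S_m+i)\cap T(S_m\cup N)$ is feasible for $X_m(W)$. By submodularity, its cost is at most $F(S_m+i)+F(S_m\cup N)-F((S_m\cup N)+i)$.

Properties (b) and (c) give

$$
\psi_{m-1}-\psi_m\le F(i\mid S_{m-1})-F(i\mid S_m\cup N_{i,m}).
$$

By (a), $\psi_\alpha-\psi_\beta$ is therefore at most the right side of (8). Finally, $\psi_\beta\le F(i\mid S_\beta)$, and (c) with $W=W_\alpha$ shows that $\psi_\alpha$ is at least the first term of (8). ∎

### B.3 Marginal values of an approximation

Call $g$ *$C$-regular at scale $\sigma$*, for a positive integer $\sigma\le k/4$, if for some $\kappa>0$,

$$
\kappa\le\lambda_j-\lambda_{j+1}\le C\kappa\quad(\sigma/2\le j<4\sigma),\qquad g(j)\le C\kappa\sigma^2\quad(0\le j\le4\sigma).
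$$

From here on, implied constants depend only on $C$.

**Lemma B.4.** *Let $g$ be $C$-regular at scale $\sigma$ with $\kappa=1$, and let $F$ be submodular with $g(|A|)\le F(A)\le(1+\varepsilon)g(|A|)$. For a positive integer $a$, put $\xi(a)=a+\varepsilon\sigma^2/a$.*

1. *Suppose $\sigma\le|S|\le2\sigma$ and $I\subseteq e\setminus S$. For $i\in I$ let $N_i\subseteq e\setminus(S+i)$ have size at most $D$, where $a(D+1)\le2\sigma$. Then*
$$
\sum_{i\in I}\bigl(\lambda_{|S|+1}-F(i\mid S\cup N_i)\bigr)_+=O\Bigl(a\sum_{i\in I}|N_i|+k\,\xi(a)\Bigr).
$$
2. *Suppose $a\le\sigma/2$ and $\sigma\le j\le2\sigma$. If $S$ is a uniformly random $j$-subset of $e$ and $i$ is uniform in $e\setminus S$, then*
$$
\mathbb E\bigl(F(i\mid S)-\lambda_{j+1}\bigr)_+=O(\xi(a)).
$$

**Proof.** On sets of size at most $4\sigma$, the additive error of $F$ is at most $\eta=C\varepsilon\sigma^2$.

*Part 1.* Discard the indices whose summand is zero. Join the remaining $i,i'\in I$ when $i'\in N_i$ or $i\in N_{i'}$. Every subgraph of this graph has average degree at most $2D$, so it can be colored with at most $2D+1$ colors. Split the color classes into batches of size at most $a$, using at most $k/a+2D+1\le2k/a$ batches.

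A batch $A$ is disjoint from $Z=S\cup\bigcup_{i\in A}N_i$, and $|Z|+|A|\le4\sigma$. Submodularity gives

$$
\sum_{i\in A}F(i\mid S\cup N_i)\ge F(Z\cup A)-F(Z)\ge|A|\lambda_{|Z|+|A|}-\eta.
$$

By regularity, $\lambda_{|Z|+|A|}\ge\lambda_{|S|+1}-C(a+\sum_{i\in A}|N_i|)$. Summing over batches proves the claim.

*Part 2.* Condition on $Z=S+i$, so that $i$ is uniform in $Z$. Split the elements with $F(i\mid Z\setminus\{i\})>\lambda_{j+1}$ into at most $2|Z|/a$ batches of size at most $a$. Each batch $A$ satisfies

$$
\sum_{i\in A}F(i\mid Z\setminus\{i\})\le F(Z)-F(Z\setminus A)\le|A|(\lambda_{j+1}+Ca)+\eta.
$$

Sum over batches and divide by $|Z|$. ∎

### B.4 Lower bounds

**Lemma B.5.** *Suppose $g(0)=0<g(1)$ and $g$ is $C$-regular at scales $\sigma_1,\dots,\sigma_q$, with $\sigma_{l+1}>2\sigma_l$. Then*

$$
M(g,\varepsilon)=\Omega\bigl(k\min\{\sigma_1,\ \varepsilon^{-1},\ q\varepsilon^{-1/2}\}\bigr).
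$$

**Proof.** Take a graph with $M$ edges as in Definition 1, and set $D=16M/k$. Since $F(\emptyset)=0<F(\{i\})$, every node of $e$ meets an edge, so $D\ge8$. Suppose for a contradiction that

$$
D\le\gamma\min\{\sigma_1,\ \varepsilon^{-1},\ q\varepsilon^{-1/2}\}, \tag{11}
$$

where $\gamma>0$ is sufficiently small in terms of $C$. Then $\sigma_1\ge1/\gamma$ and $\varepsilon\le\gamma$.

*Choosing a chain.* For each scale $\sigma$, define

$$
a=\lfloor\sigma\sqrt\varepsilon\rfloor+1,\qquad b=\lceil\gamma^{-1/4}a\rceil,\qquad L=\lfloor\sigma/b\rfloor.
$$

By (11), these satisfy

$$
\xi(a)\le2a\le4\sqrt\gamma\,\sigma,\qquad aD/q\le2\gamma\sigma,\qquad b\le2\gamma^{-1/4}a,\qquad\sigma/2\le Lb\le\sigma. \tag{12}
$$

Order $e$ uniformly at random. The *window* of scale $\sigma$ consists of the prefixes of sizes $\sigma,\sigma+b,\dots,\sigma+Lb$. The $q$ windows together form a chain. Its sets are disjoint from the set $Q$ of the last $\lceil k/2\rceil$ elements, so Lemma B.3 applies.

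By averaging, there is a fixed window $S_\alpha,\dots,S_\beta$, not depending on the random order, with

$$
\mathbb E\sum_{i\in Q}\sum_{\alpha<m\le\beta}z_{i,m}\le\frac{2M}{q}=\frac{kD}{8q}.
$$

Use $\sigma,a,b,L$ for this window, and scale $F$ and $g$ so that its $\kappa$ equals one. Let $I$ consist of those $i\in Q$ for which

$$
\sum_mz_{i,m}\le D\qquad\text{and}\qquad\sum_{\alpha<m\le\beta}z_{i,m}\le D/q.
$$

Each condition excludes at most $k/8$ elements in expectation, so $\mathbb E|I|\ge k/4$. We sum (8) over $i\in I$ and compare the expectations of its two sides. Whenever we use Lemma B.4(2), we first enlarge the sum of positive parts from $I$ to $Q$. The dependence of $I$ on the order is then irrelevant.

*The left side is large.* Regularity gives $\lambda_{|S_\alpha|+1}-\lambda_{|S_\beta|+1}\ge Lb\ge\sigma/2$. Apply Lemma B.4(1) to $S_\alpha$ and the sets $\bigcup_{m\le\alpha}N_{i,m}$, which have size at most $D$, with batch size $a_0=\lfloor\sigma\sqrt{\varepsilon/D}\rfloor+1$. This is allowed because

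$$
a_0(D+1)\le2(\sigma\sqrt{\varepsilon D}+D)\le4\sqrt\gamma\,\sigma.
$$

The resulting error is $O(ka_0D+k\varepsilon\sigma^2/a_0)=O(\sqrt\gamma\,k\sigma)$. By Lemma B.4(2) and (12), the expected error at $S_\beta$ obeys the same bound. Hence the left side has expectation at least

$$
k\sigma/8-O(\sqrt\gamma\,k\sigma). \tag{13}
$$

*The right side is small.* Each summand on the right of (8) is at most

$$
\bigl(F(i\mid S_{m-1})-\lambda_{|S_{m-1}|+1}\bigr)_+\;+\;Cb\;+\;\bigl(\lambda_{|S_m|+1}-F(i\mid S_m\cup N_{i,m})\bigr)_+ .
$$

Over $i\in I$ and $\alpha<m\le\beta$, both the number of summands and the sum of the $|N_{i,m}|$ are at most $kD/q$. The middle terms therefore total $O(bkD/q)$. The first terms total $O(Lka)$ in expectation, by Lemma B.4(2). For the last terms, apply Lemma B.4(1) at each of the $L$ steps with size bound $D/q$ and batch size $a$, as (12) permits. They total $O(akD/q+Lka)$.

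By (12) and $b\ge\gamma^{-1/4}a$, the right side has expectation

$$
O(bkD/q+k\sigma a/b)=O(\gamma^{3/4}k\sigma+\gamma^{1/4}k\sigma).
$$

This contradicts (13) when $\gamma$ is small. ∎

**Proof of Theorem 2.** The bound $M\ge k/2$ handles $k<4$, so assume $k\ge4$.

The clique function has $\lambda_j-\lambda_{j+1}=2$ and maximum at most $k^2/4$. It is therefore regular at scale $\lfloor k/4\rfloor$ with an absolute constant $C$. Lemma B.5 with $q=1$ gives $\Omega(k\min\{k,\varepsilon^{-1/2}\})$.

The square root has $\lambda_j-\lambda_{j+1}=\Theta(j^{-3/2})$. It is regular at every scale $\sigma\le k/4$, with $\kappa=\Theta(\sigma^{-3/2})$ and an absolute constant $C$. If $k\sqrt\varepsilon<16$, the single scale $\lfloor k/4\rfloor$ gives $\Omega(k^2)$.

Otherwise take $q=\lfloor\log_{16}(k\sqrt\varepsilon)\rfloor$ and $\sigma_l=\lfloor k/4^{q+1-l}\rfloor$ for $l\in[q]$. Then $\sigma_{l+1}\ge4\sigma_l$ and $\sigma_1\ge\lfloor4^q\varepsilon^{-1/2}\rfloor\ge q\varepsilon^{-1/2}$. Since $q=\Theta(\log(2+k\sqrt\varepsilon))$, Lemma B.5 gives

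$$
M(g,\varepsilon)=\Omega\bigl(k\min\{\varepsilon^{-1},\ q\varepsilon^{-1/2}\}\bigr)=\Omega(kB(k,\varepsilon)).\qquad∎
$$
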